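# Can Decentralized Minimax Algorithms Save Primal and Dual Communication at the Same Time under the PL Condition?

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized algorithms converge linearly on nonconvex-nonconcave minimax problems that satisfy the Polyak-Łojasiewicz (PL) condition. Existing guarantees count the primal and dual variables together, although one is often far more expensive to differentiate and transmit. We determine, up to one logarithmic factor, all attainable pairs of primal and dual costs.

Let $\kappa_x$ and $\kappa_y$ be the PL condition numbers of the primal function and the inner problem, and let $H=\kappa_x\kappa_y\log(1/\epsilon)$. Accuracy $\epsilon$ is attainable with $N_x$ primal and $N_y$ dual gradients if and only if
$$N_x\gtrsim H/\sqrt{\kappa_y},\qquad N_y\gtrsim H,\qquad N_xN_y\gtrsim H^2 .$$
The lower bound covers all deterministic algorithms. The same region, scaled by the diameter, describes the primal and dual communication rounds of decentralized span algorithms on a line graph. Thus primal communication can be reduced by a factor of up to $\sqrt{\kappa_y}$, but only by increasing dual communication by the same factor. This trade-off already occurs under the two-sided PL condition.

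## 1 Introduction

Robust learning and AUC maximization on distributed data lead to the problem
$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}} f(x,y)=\frac1K\sum_{k=1}^K f^{(k)}(x,y),\qquad f^{(k)}=\frac1n\sum_{i=1}^n f_i^{(k)} . \tag{1}$$
Worker $k$ holds $f^{(k)}$ and communicates with its neighbors in a graph of diameter $D$. Zhang et al. [1] proved that (1) can be solved at a linear rate under the two-sided PL condition. Their algorithms use $O((D+\kappa^3/(1-\lambda)^2)\log(1/\epsilon))$ rounds, where $\kappa$ is the condition number and $1-\lambda$ is the spectral gap.

Each of these rounds carries both variables. In their AUC application, however, $x$ is an entire classifier and $y$ is one scalar. In convex optimization, such imbalances are handled by sliding methods, which call each oracle only as often as its own lower bound requires. This suggests a question: *under the PL condition, how small can the primal and dual costs be, and can both be minimal at once?*

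The usual lower-bound technique cannot answer it. A single chain of hidden coordinates forces a fixed number of queries of each type, so it cannot show that saving one type costs more of the other.

### 1.1 Contributions

We show that the two costs cannot both be minimal, and we find the exchange rate between them.

- For each integer $1\le m\le\sqrt{\kappa_y}$, we give an algorithm with $\tilde O(DH/m)$ primal and $\tilde O(DHm)$ dual rounds. In the setting of [1], the dependence of primal communication on $\kappa$ drops from $\kappa^3$ to $\kappa^{3/2}$.
- We prove matching lower bounds along the whole curve. In our hard instance, every obstacle can be passed by either one primal query or $m^2$ dual queries.
- We show that the trade-off persists when $f$ is strongly convex in $x$, and hence two-sided PL. It is tight for the two-sided class when $\kappa_x$ is a constant.

## 2 Related Works

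### 2.1 Minimax Optimization

Under the two-sided PL condition, Yang et al. [2] obtained $O(\kappa_x\kappa_y^2\log(1/\epsilon))$ gradient evaluations. Proximal methods improve the factor to $\kappa_x\kappa_y$ [3, 4]; see also [5]. This is the endpoint $m=1$ of our curve. Our outer loops use the familiar combination of proximal steps and acceleration [6, 7].

Yue et al. [8] proved the lower bound $\Omega(\kappa\log(1/\epsilon))$ for PL minimization, and we borrow their geometrically decaying scales. Interleaved primal and dual chains appear in the nonconvex-strongly-concave lower bounds [9, 10]. The zero-respecting framework and the rotation argument follow [11].

The closest result is due to Pan and Li [12]. They show that deterministic methods need $\Omega(\kappa_yL\Delta/\varepsilon^2)$ queries in total to find an $\varepsilon$-stationary point of a nonconvex-PL problem. Corollary 3 strengthens this bound on the sum of the two costs to a bound on their product.

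### 2.2 Decentralized Optimization

Splitting a hard function between distant workers is a standard device [13], used for PL minimization in [14]. Separate oracle counts go back to gradient sliding [15]. Luo et al. [16] study rounds and partial-gradient counts for convex-concave problems divided between two players. For strongly-convex-strongly-concave problems, $\tilde O(\sqrt{\kappa_x\kappa_y})$ gradients of each type suffice simultaneously [7]. We know of no earlier lower bound on the product of the two counts.

## 3 Preliminaries

**Definition 1.** A differentiable function $\varphi$ is $\mu$-PL if it attains its minimum and $\|\nabla\varphi\|^2\ge2\mu(\varphi-\min\varphi)$ everywhere.

**Assumption 1.** Each $f_i^{(k)}$ is $L$-smooth, meaning that its gradient is $L$-Lipschitz.

**Assumption 2.** The function $-f(x,\cdot)$ is $\mu_y$-PL for every $x$. The primal function $g(x)=\max_yf(x,y)$ is $\mu_x$-PL.

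**Assumption 3.** The graph is connected, all workers start at the origin, and $(g(0)-g^*)+(g(0)-f(0,0))\le\Delta$, where $g^*=\min g$.

Write $\kappa_x=L/\mu_x\ge1$, $\kappa_y=L/\mu_y\ge1$ and
$$H=\kappa_x\kappa_y\log(\Delta/\epsilon).$$
The goal is a point with $g(x)-g^*\le\epsilon$.

By [17, Lemma A.5], $g$ is $2L\kappa_y$-smooth, and $\nabla g(x)=\nabla_xf(x,y^*)$ for any maximizer $y^*$. The two-sided condition of [1] requires every $f(\cdot,y)$ to be $\mu_x$-PL. It implies Assumption 2 because $\min_{x'}f(x',y^*)\le g^*$. Assumption 2 is the primal-PL-PL condition of [18], and it is the form used for deep AUC maximization [19].

**Definition 2 (decentralized algorithm).** Worker $k$ keeps subspaces $X_k$ and $Y_k$, initially zero. It may add $\nabla_xf_i^{(k)}(x,y)$ to $X_k$ and $\nabla_yf_i^{(k)}(x,y)$ to $Y_k$, for any $(x,y)\in X_k\times Y_k$, at no cost. In a *primal round*, neighbors share their spaces $X_k$. In a *dual round*, they share their spaces $Y_k$. The output lies in some $X_k$. We count $C_x$ primal and $C_y$ dual rounds.

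**Definition 3 (oracle algorithm).** A primal query at $(x,y)$ returns $f$ and $\nabla_xf$. A dual query returns $f$ and $\nabla_yf$. The algorithm is either arbitrary and deterministic, or randomized and zero-respecting. The latter means that its queries and output use only coordinates that have appeared in earlier gradients. We count $N_x$ primal queries, $N_y$ dual queries, and $R\le N_x$ switches from a dual query to a primal query.

The quantity $R$ measures interaction between the two players, however many queries each makes in a turn. All counts are finite worst-case budgets that are independent of the dimension. The letters $c$ and $C$ denote positive universal constants.

## 4 Decentralized Minimax Optimization Algorithm

Divide $f$ by $L$, so that $L=1$. For an integer $1\le m\le\sqrt{\kappa_y}$, set
$$\omega=\frac1{4m},\qquad \eta=\omega^2,\qquad P=\Big\lceil\frac{8\kappa_y}{m^2}\log(10^4m^2)\Big\rceil .$$
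Define
$$F_v(x,y)=f(x,y)+\frac{\|x-v\|^2}{2\eta},\qquad G(v)=\min_x\Big\{g(x)+\frac{\|x-v\|^2}{2\eta}\Big\}.$$

Each stage of Algorithm 1 applies Nesterov's method to $G(v)+2\|v-\bar v\|^2$. The routine Prox estimates $\nabla G$. Since $F_v$ is very strongly convex in $x$, this routine can make $m^2$ dual steps per primal step.

> **Algorithm 1**
>
> **Prox**$(v;x,y)$. Repeat the following $P$ times, then return $(x,y)$:
> - set $x\leftarrow v-\eta\nabla_xf(x,y)$;
> - repeat $m^2$ times: $y\leftarrow y+\nabla_yf(x,y)$.
>
> **Main loop.** Start with $\bar v=\bar x=0$ and $\bar y=0$. Perform $S$ stages, then output $\bar x$. One stage is:
> 1. Set $v=z=\bar v$.
> 2. Repeat $24m$ times:
>    - $w\leftarrow(v+\omega z)/(1+\omega)$ and $(x,y)\leftarrow\mathrm{Prox}(w;\bar x,\bar y)$;
>    - $d\leftarrow(w-x)/\eta+4(w-\bar v)$;
>    - $v\leftarrow w-\eta d/2$ and $z\leftarrow(1-\omega)z+\omega w-\omega d/2$.
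> 3. Set $\bar v\leftarrow v$ and $(\bar x,\bar y)\leftarrow\mathrm{Prox}(\bar v;\bar x,\bar y)$.

All workers keep the same iterates. They compute each partial gradient of $f$ by summing along a breadth-first tree and broadcasting the result. This takes at most $2D$ rounds of the corresponding type, with one vector per message.

## 5 Convergence Rate

### 5.1 Convergence Rate of Algorithm 1

We use the potential function
$$\mathcal P=G(\bar v)-g^*+W(\bar v;\bar x,\bar y),$$
where
$$W(v;x,y)=G(v)-F_v(x,y)+2\eta\|\nabla_xF_v(x,y)\|^2 .$$

**Proposition 1.** Under Assumptions 1 and 2, $W\ge0$. Each stage multiplies $\mathcal P$ by at most $1-1/(38\kappa_x)$.

**Theorem 1.** Under Assumptions 1–3, for $\epsilon\le\Delta$, Algorithm 1 with $S=\lceil38\kappa_x\log(8\kappa_y^2\Delta/\epsilon)\rceil$ returns $\bar x$ with $g(\bar x)-g^*\le\epsilon$.

**Corollary 1.** If $\Delta/\epsilon\ge2\kappa_y$, Algorithm 1 has
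$$N_x=O\Big(\frac{H}{m}\log(2m)\Big),\qquad N_y=O\big(Hm\log(2m)\big),$$
with $C_x\le2DN_x$ and $C_y\le2DN_y$.

**Remark 1.** For $\kappa_x=\kappa_y=\kappa$, this gives $\tilde O(D\kappa^{3/2}\log(1/\epsilon))$ primal rounds at $m=\lfloor\sqrt\kappa\rfloor$. The algorithm uses full local gradients. We do not optimize the dependence of its sample complexity on $n$.

### 5.2 Lower Bound

The construction uses a *mask*, which hides one coordinate until another has moved. Fix a smooth nonincreasing $\beta$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1/2,\infty)$. Fix a smooth, compactly supported $\psi\ge0$ with $\psi'(0)=1$. Define
$$M(t,s,r)=t^2\beta(s/t)\,\psi(r/t),\qquad M(0,s,r)=0 .$$

Let $\nu,m\ge1$ be integers and put $\Lambda=m^2$. A *link* has an input $a$, an output $b$, and further primal coordinates $u_1,\dots,u_\nu$. It has $2\nu$ *tasks*, and task $j$ owns the dual coordinates $y_j,\zeta_{j,1},\dots,\zeta_{j,\Lambda}$. We abbreviate
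$$\alpha=a/\sqrt\nu,\qquad u_j=b/\sqrt\nu\ \ (j>\nu),\qquad t_j=\zeta_{j,0}=y_j/\Lambda,$$
$$s_0=\alpha,\qquad s_j=\zeta_{j,\Lambda}+u_j\ \ (j\ge1).$$
The dual player minimizes
$$J=\sum_{j=1}^{2\nu}\Big(y_ju_j+\sum_{l=0}^{\Lambda}\Theta_{j,l}\Big), \tag{2}$$
where
$$\Theta_{j,0}=\frac{y_j^2}{2\Lambda}-\alpha y_j+M(\alpha,s_{j-1},y_j),$$
$$\Theta_{j,l}=\tfrac12(\zeta_{j,l}-t_j)^2+M(t_j,\zeta_{j,l-1},\zeta_{j,l})\qquad(l\ge1).$$

Task $j+1$ stays hidden while $s_j=0$. An algorithm can uncover it by finding $u_j$ with a primal query, or by reaching $\zeta_{j,\Lambda}$ with $\Lambda$ dual queries. The second route is what preserves the PL condition in $y$.

**Proposition 2.** The function $J$ is $C$-smooth. For fixed primal coordinates, it is $c/(\nu\Lambda)$-PL in the dual coordinates, and
$$-\min_{y,\zeta}J=\frac\Lambda2\Big[(a-b)^2+\sum_{j=1}^\nu(\alpha-u_j)^2\Big]. \tag{3}$$

**Theorem 2.** Suppose $\kappa_x,\kappa_y,\Delta/\epsilon\ge C$. Consider algorithms that reach accuracy $\epsilon$ on every problem satisfying Assumptions 1–3.

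1. Every oracle algorithm satisfies
$$R\ge cH/\sqrt{\kappa_y},\qquad N_y\ge cH,\qquad RN_y\ge cH^2 .$$
The same bounds therefore hold with $N_x$ in place of $R$.
2. On a line graph with $K\ge2$ workers, every decentralized algorithm satisfies
$$C_x\ge cDH/\sqrt{\kappa_y},\qquad C_y\ge cDH,\qquad C_xC_y\ge c(DH)^2 .$$
3. If $\Delta/\epsilon\ge C\kappa_y$, both statements hold with $\kappa_y\log(\Delta/\epsilon)$ in place of $H$ even when every $f(\cdot,y)$ is promised to be $\mu_x$-strongly convex.

**Corollary 2.** For $\Delta/\epsilon\ge C\kappa_y$, the inequalities in parts 1 and 2 describe the attainable pairs $(N_x,N_y)$ and $(C_x,C_y)$, up to a factor $O(\log\kappa_y)$ in each entry. The optimal total number of rounds on the line graph is $\Theta(DH)$.

To see this, apply Corollary 1 with $m$ of order $\min\{N_y/H,\sqrt{\kappa_y}\}$, using $C_y/D$ in place of $N_y$ for rounds. For the total, take $m=1$.

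**Corollary 3.** Drop the PL assumption on $g$ and ask for $\|\nabla g(x)\|\le\varepsilon$. If $\kappa_y\ge C$ and $L\Delta/\varepsilon^2\ge C$, parts 1 and 2 of Theorem 2 hold with $H=\kappa_yL\Delta/\varepsilon^2$.

This follows by taking $\kappa_x=c'L\Delta/\varepsilon^2$ for a small constant $c'$. On that subclass, an $\varepsilon$-stationary point has gap at most $c'\Delta/2$.

**Remark 2.** Take a two-sided PL problem with $\kappa_x$ a sufficiently large constant. Up to logarithms, the separate minima are $N_x=\sqrt{\kappa_y}$ and $N_y=\kappa_y$. By part 3, attaining the first forces $N_y\gtrsim\kappa_y^{3/2}$, and attaining the second forces $N_x\gtrsim\kappa_y$. No sliding method attains both.

## 6 Conclusion

Under Assumption 2, primal and dual costs obey a product law, and Algorithm 1 attains the whole curve up to a factor $\log(2m)$.

Two cases remain open. The lower bounds do not cover unrestricted randomized algorithms. For the smaller two-sided PL class, they match the upper bounds only when $\kappa_x$ is a constant. That class also allows the players to be exchanged, so its region for large $\kappa_x$ may differ.

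## Appendix A. Proofs for Section 5.1

We use one elementary fact several times. Suppose $\varphi\ge0$ and
$$\varphi(z+d)\le\varphi(z)+\langle\nabla\varphi(z),d\rangle+Q(d)$$
for all $z,d$, where $Q$ is a nonnegative quadratic form. Replacing $d$ by its multiples and using $\varphi\ge0$ gives $\langle\nabla\varphi(z),d\rangle^2\le4\varphi(z)Q(d)$. Hence
$$\sqrt{\varphi(z+d)}\le\sqrt{\varphi(z)}+\sqrt{Q(d)} . \tag{4}$$

The function $g+\frac12\|\cdot\|^2$ is a maximum of convex functions. Therefore the minimizer $\hat x(v)$ defining $G(v)$ is unique, and
$$\nabla G(v)=(v-\hat x(v))/\eta=\nabla g(\hat x(v)).$$
The function $G-\|\cdot\|^2/(2\eta)$ is concave, being a minimum of affine functions. The function $G+\|\cdot\|^2$ is convex, being a partial minimum of a jointly convex function. Finally,
$$0\le G(v)-g^*=g(\hat x(v))-g^*+\tfrac\eta2\|\nabla G(v)\|^2\le\kappa_x\|\nabla G(v)\|^2 . \tag{5}$$

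**Lemma 1.**

- (a) $W\ge0$ and $\|x-\hat x(v)\|^2\le8\eta W(v;x,y)$.
- (b) $\sqrt W$ is $6m$-Lipschitz in $v$.
- (c) Prox multiplies $\sqrt W$ by at most $10^{-4}m^{-2}$.

*Proof.* (a) Put
$$\delta=G(v)-\min_{x'}F_v(x',y)\ge0,\qquad B=\eta\|\nabla_xF_v(x,y)\|^2 .$$
The function $F_v(\cdot,y)$ is $1/(2\eta)$-strongly convex, so its suboptimality at $x$ is at most $B$. Thus $W\ge\delta+B$.

Its minimizer is within $2\sqrt{\eta B}$ of $x$. It is also within $2\sqrt{\eta\delta}$ of $\hat x(v)$, because $F_v(\hat x(v),y)\le G(v)$. This proves (a).

(b) As a function of $v$, $W$ is a concave function plus a quadratic with leading part $2\|v\|^2/\eta=32m^2\|v\|^2$. Apply (4).

(c) Consider one repetition. Let $x^+$ be the new primal point and let $y_0=y,\dots,y_\Lambda$ be the dual iterates, where $\Lambda=m^2$. Since $x^+=x-\eta\nabla_xF_v(x,y)$,
$$\|\nabla_xF_v(x^+,y)\|=\|\nabla_xf(x^+,y)-\nabla_xf(x,y)\|\le\eta\|\nabla_xF_v(x,y)\| .$$
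Let $E_j=G(v)-F_v(x^+,y_j)$. Then $E_0\le\delta$ and $E_j\le g(x^+)-f(x^+,y_j)$. Smoothness and the PL condition give
$$E_{j+1}\le E_j-\tfrac12\|y_{j+1}-y_j\|^2\le(1-1/\kappa_y)E_j .$$
In particular, $\|y_\Lambda-y\|^2\le2\Lambda(E_0-E_\Lambda)$.

Put $\theta=\frac12(1+(1-1/\kappa_y)^\Lambda)$. Using $8\eta\Lambda=1/2$ and $4\eta^2\le\theta$, we obtain
$$W(v;x^+,y_\Lambda)\le E_\Lambda+4\eta^2B+8\eta\Lambda(E_0-E_\Lambda)\le\theta(\delta+B)\le\theta W(v;x,y).$$
Since $\Lambda\le\kappa_y$, we have $\theta\le1-\Lambda/(4\kappa_y)$. The choice of $P$ gives (c). ∎

### Proof of Proposition 1

Fix a stage. Let $\Phi(v)=G(v)+2\|v-\bar v\|^2$, with minimizer $v^*$. This function is $2$-strongly convex and $(2/\eta)$-smooth. Define
$$\Gamma=\Phi(\bar v)-\Phi(v^*),\qquad \sigma^2=\Gamma+W(\bar v;\bar x,\bar y),$$
$$\mathcal E=\Phi(v)-\Phi(v^*)+\|z-v^*\|^2 .$$
Then $\|\bar v-v^*\|^2\le\Gamma$, and initially $\mathcal E\le2\Gamma$.

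With $d=\nabla\Phi(w)$, step 2 is Nesterov's constant-momentum step. It satisfies $\mathcal E^+\le(1-\omega)\mathcal E$ from any pair $(v,z)$ [20, Chapter 4].

The actual direction has error $e=(\hat x(w)-x)/\eta$. This shifts $(v,z)$ by $-(\eta e/2,\omega e/2)$. Apply (4) to $\mathcal E$ with $Q(d_v,d_z)=\|d_v\|^2/\eta+\|d_z\|^2$. By Lemma 1(a),
$$\sqrt{\mathcal E^+}\le(1-\omega/2)\sqrt{\mathcal E}+2\sqrt{W(w;x,y)} .$$

Suppose $\sqrt{\mathcal E}\le2\sigma$. Then $v$, $z$ and $w$ lie within $3\sigma$ of $\bar v$. Lemma 1(b) gives $\sqrt{W(w;\bar x,\bar y)}\le19m\sigma$, and Lemma 1(c) then gives $2\sqrt{W(w;x,y)}\le\omega\sigma/20$. By induction, after $t$ steps,
$$\sqrt{\mathcal E}\le(1-\omega/2)^t\sqrt2\,\sigma+\sigma/10\le2\sigma .$$
At $t=24m$ this gives $\mathcal E\le\sigma^2/25$. The same warm-start estimate shows that step 3 leaves $W\le\sigma^2/25$. Since $G\le\Phi$,
$$\mathcal P^+\le G(\bar v)-g^*-\Gamma+2\sigma^2/25\le\mathcal P-\sigma^2/2 .$$

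It remains to compare $\mathcal P$ with $\sigma^2$. We have $\nabla G(v^*)=4(\bar v-v^*)$, so (5) gives $G(v^*)-g^*\le16\kappa_x\Gamma$. Also,
$$G(\bar v)-G(v^*)=\Gamma+2\|\bar v-v^*\|^2\le3\Gamma .$$
Hence $\mathcal P\le19\kappa_x\sigma^2$, which proves the proposition. ∎

### Proofs of Theorem 1 and Corollary 1

The nonnegative functions $g-g^*$ and $g-f(\cdot,0)$ are $2\kappa_y$-smooth and $3\kappa_y$-smooth. Both are at most $\Delta$ at the origin. Hence $\|\nabla_xf(0,0)\|^2\le20\kappa_y\Delta$, and initially $\mathcal P\le4\kappa_y\Delta$.

By (4) and Lemma 1(a),
$$\sqrt{g(\bar x)-g^*}\le\sqrt{G(\bar v)-g^*}+\sqrt{8\eta\kappa_yW(\bar v;\bar x,\bar y)} .$$
Thus $g(\bar x)-g^*\le2\kappa_y\mathcal P$, and Proposition 1 proves the theorem. The corollary follows from $N_x=S(24m+1)P$ and $N_y=m^2N_x$. ∎

## Appendix B. Proofs for Section 5.2

Call a mask *open* if $t=0$ or $s/t\ge1/2$, and *closed* otherwise. It has four properties.

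- **(M1)** $0\le M\le Ct^2$, $\|\nabla M\|\le C|t|$, and $M$ is $C$-smooth.
- **(M2)** An open mask has zero value and zero gradient.
- **(M3)** $t\,\partial_sM\le0$.
- **(M4)** $\partial_sM(t,0,r)=0$ and $\partial_rM(t,0,0)=t$.

For (M1), the functions $\beta'$ and $\psi$ have compact support. So for $t\ne0$, the first derivatives of $M$ are $O(|t|)$ and its second derivatives are bounded. The gradient therefore extends by zero to $t=0$ and is globally Lipschitz. The other properties follow directly from the definition.

### B.1 Proof of Proposition 2

**Smoothness.** Each term in (2) is a $C$-smooth function of at most three linear forms. The forms $a/\sqrt\nu$ and $b/\sqrt\nu$ occur $O(\nu)$ times, and $y_j/\Lambda$ occurs $O(\Lambda)$ times. Apart from these, each coordinate occurs $O(1)$ times. The squares of all the forms thus sum to at most $C$ times the squared norm. It follows that $J$, and every partial sum of its terms, is $C$-smooth.

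**Minimum.** Put $d_j=\alpha-u_j$. Then
$$J+\frac\Lambda2\sum_jd_j^2=\frac\Lambda2\sum_j(t_j-d_j)^2+\frac12\sum_{j,l}(\zeta_{j,l}-t_j)^2+\text{(all masks)} . \tag{6}$$
The right side is nonnegative. At $t_j=\zeta_{j,l}=d_j$ we have $s_j=\alpha$, so all masks are open and the right side vanishes. This proves (3).

**PL inequality.** Let $\gamma_j$ be the norm of the gradient of $J$ in the dual coordinates of task $j$, and put $\gamma^2=\sum_j\gamma_j^2$. Call the mask in $\Theta_{j,0}$ *outer* and the other masks *inner*.

Suppose an inner mask of task $j$ is closed. Take the least $l\in\{1,\dots,\Lambda-1\}$ with $\zeta_{j,l}/t_j<1/2$. The mask in $\Theta_{j,l}$ is open, so (M2) and (M3) give
$$t_j\,\partial_{\zeta_{j,l}}J\le t_j(\zeta_{j,l}-t_j)<-t_j^2/2 .$$
Hence $|t_j|\le2\gamma_j$. By (M1) and (M2), every inner mask of task $j$, open or closed, has value $O(\gamma_j^2)$ and gradient $O(\gamma_j)$.

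Write
$$\pi_j=\partial_rM(\alpha,s_{j-1},y_j),\qquad \rho_j=-\partial_sM(\alpha,s_j,y_{j+1}),\qquad \rho_{2\nu}=0 .$$
Differentiating (2) gives
$$\partial_{\zeta_{j,l}}J=\zeta_{j,l}-t_j-\rho_j\mathbf 1_{l=\Lambda}+O(\gamma_j),$$
$$\partial_{y_j}J=t_j-d_j+\pi_j-\frac1\Lambda\sum_{l=1}^\Lambda(\zeta_{j,l}-t_j)+O(\gamma_j).$$
The left sides are at most $\gamma_j$ in absolute value, so
$$\zeta_{j,l}-t_j=\rho_j\mathbf 1_{l=\Lambda}+O(\gamma_j),\qquad t_j-d_j=\rho_j/\Lambda-\pi_j+O(\gamma_j). \tag{7}$$

Now suppose an outer mask is closed. Take the least $j\ge1$ with $s_j/\alpha<1/2$. Then $\pi_j=0$, and (7) gives
$$s_j-\alpha=(1+1/\Lambda)\rho_j+O(\gamma_j).$$
By (M3), $\alpha\rho_j\ge0$. Therefore
$$-\alpha^2/2>\alpha(s_j-\alpha)\ge-C|\alpha|\gamma_j,$$
and $|\alpha|\le C\gamma$. So every outer mask has value $O(\gamma^2)$ and gradient $O(\gamma)$.

All differences in (7) are now $O(\gamma)$. The right side of (6) is consequently at most $C\nu\Lambda\gamma^2$. ∎

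### B.2 The hard instances

**Instance I.** Let $T\ge1$ be an integer, and put
$$I=\Big\lceil\frac T4\log\frac\Delta\epsilon\Big\rceil,\qquad \tau_i=e^{-i/T}.$$
There are $I+T$ blocks. Block $i$ has primal coordinates $p_i,a_{i,1},\dots,a_{i,m-1},q_i$. Set $a_{i,0}=p_i/\sqrt m$ and $a_{i,m}=q_i/\sqrt m$.

For $1\le h\le m$, let $J_{i,h}$ be a link from $a_{i,h-1}$ to $a_{i,h}$ with its own remaining coordinates. With the constant $q_0=\tau_1$, define
$$f=\sum_i\Big[\tfrac12(p_i-\tau_i)^2+M(\tau_i,q_{i-1},p_i)\Big]-\sum_{i,h}J_{i,h} .$$
We call the bracketed terms *relays*.

Each coordinate belongs to at most two links and one relay, so every partial sum of terms is $C$-smooth. Different links have disjoint dual coordinates, so $-f(x,\cdot)$ is $c/(\nu m^2)$-PL.

**Lemma 2.** The primal function of Instance I is $c/T$-PL, with $g^*=0$ and $g(0)=f(0,0)\le CT$. If $p_i=0$ for all $i>I$, then $g(x)>(\epsilon/\Delta)g(0)$.

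*Proof.* By (3),
$$g=g_0+\sum_iM(\tau_i,q_{i-1},p_i),$$
where $g_0$ is a nonnegative quadratic. Both parts vanish when $a_{i,h}=\tau_i/\sqrt m$ for all $i,h$ and $u_j=\alpha$ in every link. Hence $g^*=0$.

The Hessian form of $g_0$ in one block is
$$Q=p^2+m^2\sum_{h=1}^m\Big[(a_{h-1}-a_h)^2+\sum_{j\le\nu}(a_{h-1}/\sqrt\nu-u_{h,j})^2\Big].$$
Cauchy–Schwarz gives $|a_h|\le2\sqrt{Q/m}$ for every $h$. The squared norm of the block is therefore at most $CQ$. So $g_0$ is $c$-strongly convex, and $g_0\le C\|\nabla g_0\|^2$. This proves the PL inequality when all relay masks are open.

Otherwise, take the least $i\ge1$ with $q_i<\tau_{i+1}/2$. Move block $i$ in the direction
$$\dot a_{i,h}=(1+h/m)/\sqrt m\qquad(0\le h\le m),$$
and let each $u_j$ with $j\le\nu$ move with its link's $\alpha$. This direction has norm at most $4$, with $\dot p_i=1$ and $\dot q_i=2$. The derivative of $g_0$ along it is
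$$(p_i-\tau_i)-(p_i-q_i)=q_i-\tau_i<-\tau_i/2 .$$
Mask $i$ is open, and mask $i+1$ contributes a nonpositive amount by (M3). Hence $\tau_i\le8\|\nabla g\|$.

All closed masks have index greater than $i$. Their total value and the squared norm of their total gradient are at most $C\sum_{i'>i}\tau_{i'}^2\le CT\tau_i^2$. Consequently,
$$g\le C\|\nabla g_0\|^2+CT\tau_i^2\le CT\|\nabla g\|^2 .$$

At the origin all links vanish, so $g(0)=f(0,0)\le CT$. If $p_i=0$ for all $i>I$, then
$$g(x)\ge\tfrac12Te^{-2-2I/T}\ge cT\sqrt{\epsilon/\Delta}.$$
This exceeds $(\epsilon/\Delta)g(0)$ when $\Delta/\epsilon\ge C$. ∎

For Instance I, put $N=Im$.

**Instance II.** Join primal coordinates $a_0,\dots,a_{N+1}$ by consecutive links $J_1,\dots,J_{N+1}$. Let $C_0\ge1$ be a universal smoothness bound for $\sum_hJ_h$. Define
$$f=C_0\|x\|^2-a_0-\sum_hJ_h,\qquad N+1=\Big\lfloor\frac{m\log(\Delta/\epsilon)}{64C_0}\Big\rfloor .$$
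This function is $C$-smooth and $C_0$-strongly convex in $x$. Also, $-f(x,\cdot)$ is $c/(\nu m^2)$-PL, and $g(0)=f(0,0)$.

**Lemma 3.** Suppose $\Delta/\epsilon\ge Cm^2$. Then $N\ge1$, and $a_{N+1}=0$ implies $g(x)-g^*>(\epsilon/\Delta)(g(0)-g^*)$.

*Proof.* The bound $N\ge1$ holds for large $C$. Minimizing $g$ over the $u$-coordinates leaves
$$\sum_hc_ha_h^2-a_0+\frac\Lambda2\sum_h(a_{h-1}-a_h)^2,\qquad C_0\le c_h\le2C_0 .$$
Eliminate the coordinates from the right, using
$$Z_{N+1}=2c_{N+1},\qquad Z_h=2c_h+\frac{\Lambda Z_{h+1}}{\Lambda+Z_{h+1}} .$$
The minimizer has $a_0^*=1/Z_0$ and $a_h^*=a_{h-1}^*\Lambda/(\Lambda+Z_h)$.

Put $A=8C_0$. Induction gives $Z_h\le Am$, because
$$4C_0+\frac{\Lambda Am}{\Lambda+Am}=4C_0+Am-\frac{A^2m}{m+A}\le Am .$$
Thus $a_{N+1}^*\ge e^{-A(N+1)/m}a_0^*$, and $g(0)-g^*=\frac12Z_0(a_0^*)^2\le4C_0m(a_0^*)^2$.

Since $g$ is $2C_0$-strongly convex, $a_{N+1}=0$ implies
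$$\frac{g(x)-g^*}{g(0)-g^*}\ge\frac{e^{-2A(N+1)/m}}{4m}\ge(\epsilon/\Delta)^{3/4}>\epsilon/\Delta .\qquad∎$$

### B.3 The cost of passing the links

Order the coordinates along the chain. Within a link, the order is:

1. its input;
2. the groups $(y_j,\zeta_{j,1},\dots,\zeta_{j,\Lambda},u_j)$ for $j=1,\dots,\nu$;
3. its remaining dual coordinates;
4. its output.

In Instance I, $p_{i+1}$ follows $q_i$. A coordinate *appears* when it is first nonzero in a computed gradient. A worker *holds* it if it is nonzero in some vector of that worker's spaces.

By Lemmas 2 and 3, a successful zero-respecting or decentralized run must make some coordinate after the output of link $N$ appear.

The *terms* of $f$ are the relays, the functions $\Theta_{j,l}$, and the products $y_ju_j$. The extra term $C_0\|x\|^2-a_0$ in Instance II creates only $a_0$, so we can ignore it below.

**Lemma 4.** Fix a task $j\le\nu$ of a link. Write $\xi_0=y_j$ and $\xi_l=\zeta_{j,l}$ for $l\ge1$. Suppose $\xi_\Lambda$ and all coordinates after $u_j$ vanish. Consider any term, excluding $\Theta_{j+1,0}$ if $u_j\ne0$.

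- (a) Its derivatives in coordinates after $u_j$ vanish.
- (b) If $u_j=0$, its derivative in $u_j$ vanishes unless the term is $y_ju_j$ and $\xi_0\ne0$.
- (c) If $\xi_l=\dots=\xi_\Lambda=0$ with $l\ge1$, its derivatives in these coordinates vanish. The only possible exception is $\partial_{\xi_l}\Theta_{j,l}$ when $\xi_{l-1}\ne0$.
- (d) If $u_j$ and all $\xi_l$ vanish, its derivative in $\xi_0$ vanishes unless the term is $\Theta_{j,0}$.

Separately, suppose that the output of a link and all later coordinates vanish.

- (e) Every term has zero derivative in the later coordinates. A nonzero derivative in the output requires a term of that link and a nonzero dual coordinate of that link.

*Proof.* By (M4), the functions
$$\tfrac12(r-t)^2+M(t,s,r)\qquad\text{and}\qquad \frac{r^2}{2\Lambda}-tr+M(t,s,r)$$
have zero $s$-derivative at $s=0$ and zero $r$-derivative at $s=r=0$. Their whole gradients vanish at $t=s=r=0$. Every relay and every $\Theta_{j,l}$ has one of these forms. The derivative of $y_ju_j$ in either factor is the other factor. Substituting the stated zero coordinates gives (a)–(e). ∎

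**Lemma 5.** A zero-respecting run that gets beyond the output of link $N$ satisfies
$$R\ge N,\qquad N_y\ge N\nu,\qquad R+N_y/\Lambda\ge N\nu . \tag{8}$$
On the line graph, each inequality holds with $2C_x/D$ in place of $R$ and $2C_y/D$ in place of $N_y$, for a suitable distribution of $C$-smooth local functions.

*Proof.* **Oracle algorithms.** Assign consecutive phases to the $N\nu$ tasks with $j\le\nu$ in the first $N$ links. The phase of task $j$ ends when $u_j$ or $\xi_\Lambda$ appears. By (a) and induction, no coordinate from $y_j$ onward has appeared when this phase starts.

If the phase ends with $u_j$, then by (b) it contains a dual query followed by a primal query. If it ends with $\xi_\Lambda$, then by (c) it contains at least $\Lambda$ dual queries. This proves the last two inequalities.

By (e), the output of each link appears strictly after one of its dual coordinates. That coordinate appears strictly after the preceding link's output. Each link therefore requires its own switch, and $R\ge N$.

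**Decentralized algorithms.** Let $\mathcal A$ and $\mathcal B$ be the first and last $\lceil K/4\rceil$ workers. Their distance is at least $D/2$. To assign a term to a group, give each member that term multiplied by $K/\lceil K/4\rceil\le4$. All other workers have the zero function. All samples on a worker are equal.

For the last two inequalities, assign the relays and all $\Theta_{j,l}$ with even $l$ to $\mathcal A$. Assign the other terms to $\mathcal B$. The phase of task $j$ now ends when a worker in $\mathcal A$ holds $u_j$, or when $\xi_\Lambda$ appears anywhere. Lemma 4 applies to every local evaluation within the phase, since $\Theta_{j+1,0}$ belongs to $\mathcal A$.

Until $\mathcal B$ holds $\xi_0$, neither $u_j$ nor $\xi_1$ can appear, and only $\mathcal A$ can create $\xi_0$. Every phase therefore contains at least $D/2$ dual rounds. There are two ways for it to end.

- If it ends through $u_j$, that coordinate was created in $\mathcal B$ and carried to $\mathcal A$. This takes at least $D/2$ primal rounds.
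- If it ends through $\xi_\Lambda$, then by (c) each $\xi_l$ crossed between the groups before $\xi_{l+1}$ appeared. This takes at least $\Lambda D/2$ dual rounds.

Summing over the phases gives the two inequalities.

For the first inequality, assign whole links alternately to $\mathcal A$ and $\mathcal B$, and place each relay with the link that follows it. After a link's output appears, (e) shows that no later coordinate can appear until this output has been carried to the other group. That takes at least $D/2$ primal rounds per link. ∎

### B.4 Proof of Theorem 2

**Parameters.** Choose a universal $C_1\ge1$ such that the condition numbers of Instance I are at most $C_1T$ and $C_1\nu m^2$, and those of Instance II are at most $C_1$ and $C_1\nu m^2$. These bounds include the smoothness of the local functions.

For an integer $1\le m\le\sqrt{\kappa_y/C_1}$, set
$$T=\lfloor\kappa_x/C_1\rfloor,\qquad \nu=\lfloor\kappa_y/(C_1m^2)\rfloor .$$
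Rescale the function and its argument so that the smoothness bound is $L$ and the initial gap is $\Delta$. This preserves condition numbers, relative accuracy and gradient supports. Assumptions 1–3 then hold. For Instance I,
$$N\ge cmH/\kappa_y,\qquad N\nu\ge cH/m . \tag{9}$$
Instance II satisfies (9) with $\kappa_y\log(\Delta/\epsilon)$ in place of $H$.

**Arbitrary deterministic algorithms.** Use $f(U^\top x,V^\top y)$, where $U$ and $V$ have orthonormal columns. This preserves the assumptions. For Instance II, keep the term $C_0\|x\|^2$ on the whole ambient space. It preserves strong convexity and reveals nothing about $U$.

Choose the columns during the run, as in [11]. To answer a query, treat every coordinate with an unchosen column as zero. When a coordinate appears in the requested partial gradient, choose its column orthogonal to all previous columns and all queries so far. At the end, choose the remaining columns orthogonal to all queries and the output.

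These choices are possible in sufficiently large finite dimension. All answers agree with the final function, and the projected run is zero-respecting. Hence (8) applies to every deterministic algorithm.

**The three bounds.** Combine (8) and (9). Taking $m=1$ gives $N_y\ge cH$. Taking the largest admissible $m$ gives $R\ge cH/\sqrt{\kappa_y}$. The third inequality gives
$$mR+N_y/m\ge cH . \tag{10}$$
After reducing $c$, (10) holds for all real $m\in[1,\sqrt{\kappa_y}]$, since each is within a constant factor of an admissible integer.

Let $m_*=\sqrt{N_y/R}$.

- If $1\le m_*\le\sqrt{\kappa_y}$, then (10) gives $2\sqrt{RN_y}\ge cH$.
- If $m_*<1$, then $RN_y\ge N_y^2\ge c^2H^2$.
- If $m_*>\sqrt{\kappa_y}$, then $RN_y\ge\kappa_yR^2\ge c^2H^2$.

This proves part 1. The same calculation with $2C_x/D$ and $2C_y/D$ proves part 2. Using Instance II proves part 3. ∎
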